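\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{url}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp eigenvalue conditions for copositive tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\bf Abstract.}\
Song and Qi proved that a symmetric tensor is copositive exactly when none of its principal sub-tensors has a negative $H$-eigenvalue with a positive eigenvector. We show that in order three only the smallest $H$-eigenvalue of each sub-tensor matters. Indeed, a minimal non-copositive sub-tensor has exactly one negative $H$-eigenpair, and its eigenvector is positive. This extends the spectral part of the Cottle--Habetler--Lemke theory of copositive matrices, and it is false in every order $m\geq4$ and dimension $n\geq2$. In arbitrary order, we restrict the test to stable eigenvalues, give a sharp bound on the dimension of the sub-tensors involved, and prove uniqueness of the positive eigenvector below an explicit threshold given by fourth derivatives. Strict copositivity and $Z$-eigenvalues are treated as well.
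\end{quote}
\vskip 6mm

\section{\bf Introduction}

Let $\A=(a_{i_1\cdots i_m})$ be a real tensor of order $m\geq2$ and dimension $n$. All tensors in this paper are {\em symmetric}, that is, permuting the indices does not change an entry. For $x\in\R^n$ and $0\leq k\leq m$, we write $\A x^{m-k}$ for the tensor of order $k$ with entries
$$(\A x^{m-k})_{i_1\cdots i_k}=\sum_{i_{k+1},\ldots,i_m=1}^n a_{i_1\cdots i_m}x_{i_{k+1}}\cdots x_{i_m}.$$
Thus $\A x^m$ is a form of degree $m$, with gradient $m\A x^{m-1}$ and Hessian $m(m-1)\A x^{m-2}$. The spectral theory of such forms began with Qi \cite{Q05} and Lim \cite{Lim}.

Copositivity was defined for matrices by Motzkin \cite{Mot} and for tensors by Qi \cite{Q13}. One calls $\A$ {\em copositive} if $\A x^m\geq0$ whenever $x\geq0$, and {\em strictly copositive} if, in addition, equality occurs only at $x=0$. Kaplan \cite{Kap} characterized copositive matrices by the eigenvectors of their principal submatrices, and Song and Qi carried his test over to tensors. Here and below, the words in parentheses are to be read together and give the strict version of a statement.

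\begin{thm}[Song and Qi \cite{SQ15}]\label{th:SQ}
A symmetric tensor fails to be (strictly) copositive exactly when one of its principal sub-tensors has a negative (non-positive) $H^{++}$-eigenvalue. The same is true for $Z^{++}$-eigenvalues.
\end{thm}

To certify copositivity in this way, one has to rule out a positive eigenvector for every negative eigenvalue of every principal sub-tensor. In dimension $r$ the characteristic polynomial has degree $r(m-1)^{r-1}$ \cite{Q05}. For matrices, on the other hand, one eigenvalue per submatrix is enough. Call a matrix or tensor {\em almost (strictly) copositive} if it is not (strictly) copositive but all its proper principal sub-tensors are. The next theorem comes from the work of Cottle, Habetler and Lemke \cite{CHL}, Hadeler \cite{Had} and V\"aliaho \cite{Val}; see also the survey \cite{HS}.

\begin{thm}[\cite{CHL,Had,Val}]\label{th:CHL}
An almost copositive matrix has exactly one negative eigenvalue. This eigenvalue is simple and has a positive eigenvector. Moreover, the matrix is invertible and its inverse has no positive entry.
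\end{thm}

Theorem \ref{th:SQ} has been followed by several other criteria. Song and Qi \cite{SQ16} recast it in terms of Pareto eigenvalues. Chen, Huang and Qi \cite{CHQ} used simplicial partitions, and Nie, Yang and Zhang \cite{NYZ} gave a semidefinite hierarchy that terminates for every tensor. Qi, Song and Zhang \cite{QSZ} obtained an analytic test in order three and dimension three. Closest to our subject, Chauhan and Dubey \cite{CD} introduced almost (strictly) copositive tensors and showed that they have at least one negative (non-positive) $H^{++}$-eigenvalue. Uniqueness theorems for positive eigenvectors or critical points are known under conditions on the signs of the coefficients; see Chang, Pearson and Zhang \cite{CPZ} and Feliu, Ferrer and Telek \cite{FFT}. We know of no tensor version of Theorem \ref{th:CHL}, which assumes no sign pattern. Its usual proofs rely on linearity and on the orthogonality of eigenvectors, and both are lost when $m\geq3$.

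In this paper, we prove that an almost (strictly) copositive tensor of order three has exactly one negative (non-positive) $H$-eigenpair, and that its eigenvector is positive (Theorem \ref{th:cubic}). Hence in order three Theorem \ref{th:SQ} remains true when only the smallest $H$-eigenvalue of each principal sub-tensor is examined (Theorem \ref{th:main}). This sharper test is valid precisely for $m\leq3$ (Example \ref{ex:four}). For tensors of arbitrary order, we show that an almost copositive tensor has at most one $H$-eigenvector on the simplex at which its value lies below an explicit threshold (Theorem \ref{th:deep}). The threshold is zero for all tensors of order at most three, and for a full-dimensional cone of tensors in each higher order. We also show, in every order, that Theorem \ref{th:SQ} needs only stable eigenvalues and only sub-tensors of dimension at most $p+1$, where $p$ is the largest number of positive eigenvalues of the Hessian on the simplex (Theorem \ref{th:all}). Finally, we derive a convex form of the test in order three and a reduction for tensors with symmetries.

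The idea of restricting a cubic to lines in order to compare its local minima appears in Ahmadi and Zhang \cite{AZ}, who also showed that these minima can be found by semidefinite programming. Our two computational statements, Propositions \ref{pr:sdp} and \ref{pr:hard}, adapt their methods.

\section{\bf Preliminaries and Basic facts}

Inequalities between vectors are entrywise, and $X\succeq0$ means that the symmetric matrix $X$ is positive semidefinite. We put $e=(1,\ldots,1)^T$, $x^{[k]}=(x_1^k,\ldots,x_n^k)^T$ and
$$\Delta_n=\{x\in\R^n: x\geq0,\ e^Tx=1\},\qquad N(x)=\sum_i x_i^m,\qquad R_\A(x)=\frac{\A x^m}{N(x)}.$$
A {\em principal sub-tensor} of $\A$ is obtained by restricting all indices to one nonempty subset of $\{1,\ldots,n\}$. Vectors indexed by this subset are identified with their extensions by zeros.

A pair $(\lambda,x)$ with $\lambda\in\R$ and $x\in\R^n\setminus\{0\}$ is an {\em $H$-eigenpair} of $\A$ if
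$$\A x^{m-1}=\lambda x^{[m-1]}.$$
When counting $H$-eigenpairs, we identify proportional eigenvectors. The pair is a {\em $Z$-eigenpair} if $\A x^{m-1}=\lambda x$ and $x^Tx=1$. When $x>0$, we speak of $H^{++}$- and $Z^{++}$-eigenpairs and eigenvalues.

We call an $H^{++}$-eigenpair $(\lambda,v)$, and also its eigenvalue, {\em stable} if
\begin{equation}\label{eq:stable}
\A v^{m-2}-\lambda\diag(v^{[m-2]})\succeq0.
\end{equation}
This is the usual second order condition for a minimum; Kolda and Mayo \cite{KM} use a similar notion for $Z$-eigenpairs. The first lemma collects the variational facts behind Theorem \ref{th:SQ}.

\begin{lem}\label{le:basic}
Let $\A$ be a symmetric tensor of order $m$ and dimension $n$.
\begin{itemize}
\item[(i)] If $N(x)>0$ and $x$ is a local minimizer of $R_\A$ in $\R^n$, then $(R_\A(x),x)$ is an $H$-eigenpair. It is stable if $x>0$.
\item[(ii)] If $\A$ is not (strictly) copositive, then it has an almost (strictly) copositive principal sub-tensor.
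\item[(iii)] If $\A$ is almost (strictly) copositive, then each $x\in\Delta_n$ with $\A x^m<0$ $(\leq0)$ is positive. Moreover, $\A$ has a negative (non-positive) stable $H^{++}$-eigenvalue and a negative (non-positive) $Z^{++}$-eigenvalue.
\end{itemize}
\end{lem}

\begin{proof}
(i) The form $y\mapsto\A y^m-R_\A(x)N(y)$ has a local minimum at $x$. So its gradient vanishes there and its Hessian is positive semidefinite.

(ii) Take a principal sub-tensor of least dimension that is not (strictly) copositive.

(iii) The first assertion follows from the definition. Hence the minimizers of $R_\A(x)$ and of $\A x^m/\|x\|_2^m$ on $\Delta_n$ are positive, and by homogeneity they are local minimizers in $\R^n$. Apply (i) to the first quotient and set the gradient of the second equal to zero.
\end{proof}

Two numbers attached to $\A$ will be used. The first, $p(\A)$, is the largest number of positive eigenvalues, counted with multiplicity, of a matrix $\A x^{m-2}$ with $x\in\Delta_n$. The second is
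$$\kappa(\A)=\binom m4\max_{x,y,z\in\Delta_n}(\A x^{m-4})(z-y)^4\ \ \text{if } m\geq4,\qquad \kappa(\A)=0\ \ \text{if } m\leq3.$$
Taking $y=z$ shows that $\kappa(\A)\geq0$. In every order,
\begin{equation}\label{eq:kappa}
\frac{d^4}{dt^4}\,\A(y+t(z-y))^m\leq24\,\kappa(\A)\qquad\text{for } y,z\in\Delta_n,\ 0\leq t\leq1,
\end{equation}
and $\kappa(\B)\leq\kappa(\A)$ for each principal sub-tensor $\B$.

For $m\geq4$, the tensors with $\kappa(\A)=0$ form a convex cone. It contains all forms $(e^Tx)^{m-3}c(x)-\sum_j(a_j^Tx)^m$, where $c$ is any cubic form and $a_j\geq0$. If $c=0$ and the $a_j$ are positive and span $\R^n$, then $(\A x^{m-4})d^4<0$ for all $x\in\Delta_n$ and all unit vectors $d$. This condition is open, so the cone has nonempty interior.

Our uniqueness results rest on the following lemma in one variable.

\begin{lem}\label{le:line}
Let $\kappa\geq0$ and $0<s<1$. Let $h$ be a real polynomial with $h(0)\leq0$, $h(1)\leq0$ and $h^{(4)}\geq-24\kappa$ on $[0,1]$.
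\begin{itemize}
\item[(i)] Suppose that $h(s)>\kappa$, and put $\ell(t)=1+\dfrac{h'(s)}{2h(s)}(t-s)$. If $t\in(0,1)\setminus\{s\}$, then $h(t)<h(s)\ell(t)^2$. If also $h(t)\geq0$, then $\ell(t)>0$.
\item[(ii)] Suppose that $\kappa=0$, $h(0)<0$, $h(1)<0$ and $h(s)=h'(s)=0$. Then $h(t)<0$ for all $t\in[0,1]\setminus\{s\}$.
\end{itemize}
\end{lem}

\begin{proof}
Every fourth divided difference of $h$ with nodes in $[0,1]$ is a value of $h^{(4)}/24$ on $[0,1]$, and so is at least $-\kappa$. Suppose that $h(t)=Q(t)+(t-s)^2G(t)$ for polynomials $Q,G$ with $\deg Q\leq2$. Then the divided difference of $h$ at $s,s,0,t,1$ equals that of $G$ at $0,t,1$. Therefore
\begin{equation}\label{eq:G}
\frac{G(t)}{t(1-t)}\leq\kappa+\frac{G(0)}{t}+\frac{G(1)}{1-t}\qquad(0<t<1).
\end{equation}

(i) The quadratic $Q=h(s)\ell^2$ agrees with $h$ to first order at $s$, so it is an admissible choice. From $h(0),h(1)\leq0$ and $0<s<1$ we get $G(0)\leq-h(s)\ell(0)^2$ and $G(1)\leq-h(s)\ell(1)^2$. Since $\ell$ is affine and $\ell(s)=1$, one of $\ell(0),\ell(1)$ is at least $1$. So the right side of \eqref{eq:G} is at most $\kappa-h(s)<0$. This proves the first assertion.

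Now let $h(t)\geq0$. Then $\ell(t)\neq0$ by the first assertion. Suppose that $\ell(t)<0$. Then $\ell$ vanishes at a point $t_2$ strictly between $s$ and $t$, and $h(t_2)<0$. Consider the nodes $0=t_0<t_1<t_2<t_3<t_4=1$, where $\{t_1,t_3\}=\{s,t\}$. The divided difference of $h$ at these nodes is
$$\sum_{j=0}^4\frac{h(t_j)}{\pi_j},\qquad \pi_j=\prod_{k\neq j}(t_j-t_k),\qquad 0<(-1)^j\pi_j\leq1.$$
All five terms are non-positive, and the term belonging to $s$ is at most $-h(s)<-\kappa$. This is a contradiction.

(ii) Take $Q=0$. Then $G(0)<0$ and $G(1)<0$, so \eqref{eq:G} gives $G<0$ on $[0,1]$.
\end{proof}

\section{\bf Eigenvalues of Almost Copositive Tensors}

We begin with a reverse H\"older inequality. It has the same shape as G\aa rding's inequality for hyperbolic polynomials \cite{Gar}, but hyperbolicity is not assumed.

\begin{prop}\label{pr:holder}
Let $\B$ be an almost copositive tensor of order $m$ and dimension $r$. Let $w,x\in\Delta_r$ be distinct, with $\B w^m<-\kappa(\B)$ and $\B x^m<0$. Then
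\begin{equation}\label{eq:holder}
\tau:=\frac{x^T(\B w^{m-1})}{\B w^m}>0\qquad\text{and}\qquad\frac{\B x^m}{\B w^m}<\tau^m.
\end{equation}
\end{prop}

\begin{proof}
Both $w$ and $x$ are positive by Lemma \ref{le:basic}(iii). The line through them meets $\Delta_r$ in a segment whose endpoints $y,z$ each have a zero entry. Put $h(t)=-\B(y+t(z-y))^m$. Then $h(0),h(1)\leq0$, and $h^{(4)}\geq-24\kappa(\B)$ on $[0,1]$ by \eqref{eq:kappa}. Let $s,t\in(0,1)$ be the parameters of $w,x$, respectively. We have
$$h'(s)(t-s)=-m(x-w)^T(\B w^{m-1})=m\,h(s)(\tau-1).$$
So $\ell(t)=1+\frac m2(\tau-1)$ in Lemma \ref{le:line}(i). That lemma gives $\ell(t)>0$, whence $\tau>1-\frac2m\geq0$. Bernoulli's inequality now gives $\ell(t)\leq\tau^{m/2}$, and thus $h(t)/h(s)<\ell(t)^2\leq\tau^m$.
\end{proof}

It follows that any eigenvector with a sufficiently negative value is a global minimizer.

\begin{thm}\label{th:deep}
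Let $\B$ be an almost copositive tensor of order $m$ and dimension $r$, and let $w\in\Delta_r$ satisfy $\B w^m<-\kappa(\B)$.
\begin{itemize}
\item[(i)] If $w$ is an $H$-eigenvector of $\B$, then it is the only minimizer of $\B x^m/\|x\|_m^m$ on $\Delta_r$.
\item[(ii)] If $w/\|w\|_2$ is a $Z$-eigenvector of $\B$, then $w$ is the only minimizer of $\B x^m/\|x\|_2^m$ on $\Delta_r$.
\end{itemize}
In particular, there is at most one such $w$ of each kind.
\end{thm}

\begin{proof}
Let $q=m$ in (i) and $q=2$ in (ii), so that $\B w^{m-1}$ is a multiple of $w^{[q-1]}$. Take $x\in\Delta_r\setminus\{w\}$. By H\"older's inequality,
$$\tau=\frac{x^Tw^{[q-1]}}{\|w\|_q^q}\leq\frac{\|x\|_q}{\|w\|_q}.$$
If $\B x^m<0$, then \eqref{eq:holder} and $\B w^m<0$ give $\B x^m/\|x\|_q^m>\B w^m/\|w\|_q^m$. If $\B x^m\geq0$, the same inequality is trivial.
\end{proof}

When the threshold vanishes, this accounts for all negative $H^{++}$- and $Z^{++}$-eigenvalues.

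\begin{thm}\label{th:unique}
Let $\B$ be a symmetric tensor of order $m$ and dimension $r$ with $\kappa(\B)=0$.
\begin{itemize}
\item[(i)] If $\B$ is almost (strictly) copositive, then it has exactly one negative (non-positive) $H^{++}$-eigenpair and exactly one negative (non-positive) $Z^{++}$-eigenpair.
\item[(ii)] If $\B$ is almost copositive and $b>0$, then $\B x^{m-1}=-b$ has exactly one solution $x\geq0$, and this solution is positive.
\end{itemize}
\end{thm}

\begin{proof}
(i) Existence is Lemma \ref{le:basic}(iii). If $\B$ has a negative $H^{++}$- or $Z^{++}$-eigenvalue, then under either hypothesis it is almost copositive. So Theorem \ref{th:deep} allows at most one negative eigenpair of each kind.

It remains to consider an almost strictly copositive $\B$ for which $0$ is an $H^{++}$- or $Z^{++}$-eigenvalue. Then $\B w^{m-1}=0$ for some positive $w\in\Delta_r$. We apply Lemma \ref{le:line}(ii) to $-\B x^m$ on each chord of $\Delta_r$ through $w$, and find that $\B x^m>0$ on $\Delta_r\setminus\{w\}$. Hence every positive eigenvector with a non-positive eigenvalue is a multiple of $w$.

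(ii) Let $v$ minimize $\B x^m/(b^Tx)^m$ on $\Delta_r$, with value $c<0$. Then $v>0$, so the gradient of $\B x^m-c(b^Tx)^m$ vanishes at $v$. That is, $\B v^{m-1}=c(b^Tv)^{m-1}b$, and a positive multiple of $v$ solves the equation.

Let $x,w\geq0$ be two solutions. Then $\B x^m=-b^Tx<0$ and $\B w^m=-b^Tw<0$. If $x$ and $w$ are proportional, they are equal. Otherwise \eqref{eq:holder} applies, because it is unaffected by positive scalings of $x$ and $w$. Here $\tau=b^Tx/b^Tw=\B x^m/\B w^m$, so $\tau<\tau^m$ and $b^Tx>b^Tw$. Exchanging $x$ and $w$ gives a contradiction.
\end{proof}

In order three, the eigenvectors outside the orthant can be excluded too. This gives the counterpart of Theorem \ref{th:CHL}, with (i) and (iii) below in place of the statement about the inverse.

\begin{thm}\label{th:cubic}
Let $\B$ be an almost (strictly) copositive tensor of order $3$ and dimension $r$.
\begin{itemize}
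\item[(i)] If $x\in\R^r$ and $\B x^2\leq0$, then $x\geq0$ or $x\leq0$.
\item[(ii)] $\B$ has exactly one negative (non-positive) $H$-eigenpair, and it is an $H^{++}$-eigenpair.
\item[(iii)] If $\B$ is almost copositive and $b>0$, then $\B x^2=-b$ has exactly two real solutions, namely $v$ and $-v$ for some $v>0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Suppose that $x$ has entries of both signs. Choose $u>0$ with $\B u^3<0$ $(\leq0)$. The set of $t$ for which $u+tx\geq0$ is a bounded interval $[\alpha,\beta]$ with $\alpha<0<\beta$. The vectors $u+\alpha x$ and $u+\beta x$ each have a zero entry, and they are nonzero because $x$ is not a multiple of $u$. Hence $g(t)=\B(u+tx)^3$ is non-negative (positive) at $\alpha$ and $\beta$. But
$$g''(t)=6(u+tx)^T(\B x^2)\leq0\qquad(\alpha\leq t\leq\beta).$$
By concavity, $g(0)$ is non-negative (positive), contrary to the choice of $u$.

(ii) Let $(\lambda,x)$ be an $H$-eigenpair with $\lambda<0$ $(\leq0)$. Then $\B x^2=\lambda x^{[2]}\leq0$, so by (i) we may scale $x$ into $\Delta_r$. Since $\B x^3=\lambda N(x)$, Lemma \ref{le:basic}(iii) gives $x>0$. As $\kappa(\B)=0$, Theorem \ref{th:unique}(i) completes the proof.

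(iii) Combine (i) with Theorem \ref{th:unique}(ii) and $\B(-x)^2=\B x^2$.
\end{proof}

\section{\bf Testing Copositivity on Principal Sub-tensors}

We now return to Theorem \ref{th:SQ}. The first refinement holds in every order.

\begin{thm}\label{th:all}
Let $\A$ be a symmetric tensor of order $m$ and dimension $n$. The following are equivalent:
\begin{itemize}
\item[(a)] $\A$ is (strictly) copositive;
\item[(b)] no principal sub-tensor of dimension at most $p(\A)+1$ has a negative (non-positive) stable $H^{++}$-eigenvalue;
\item[(c)] no principal sub-tensor of dimension at most $p(\A)+1$ has a negative (non-positive) $Z^{++}$-eigenvalue.
\end{itemize}
If $\kappa(\A)=0$, then one may further disregard in {\rm(b)} the sub-tensors with more than one negative (non-positive) $H^{++}$-eigenpair, and likewise in {\rm(c)} for $Z^{++}$-eigenpairs.
\end{thm}

\begin{proof}
By Theorem \ref{th:SQ}, (a) implies (b) and (c). Suppose that (a) fails, and let $\B$ be an almost (strictly) copositive principal sub-tensor, of dimension $r$. In view of Lemma \ref{le:basic}(iii) and Theorem \ref{th:unique}(i), we only have to show that
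\begin{equation}\label{eq:dim}
r\leq p(\A)+1.
\end{equation}
Let $r\geq2$. The minimum of $\B x^m$ on $\Delta_r$ is strictly less than its minimum on the relative boundary of $\Delta_r$. So for small $\varepsilon>0$, the function $\B x^m-\varepsilon x^Tx$ attains its minimum on $\Delta_r$ at a positive vector $u$. The second order condition gives
$$m(m-1)\,d^T(\B u^{m-2})d\geq2\varepsilon\,d^Td\qquad\text{whenever } e^Td=0.$$
Extending $u$ and $d$ by zeros, we see that $\A u^{m-2}$ is positive definite on a subspace of dimension $r-1$. This proves \eqref{eq:dim}.
\end{proof}

For instance, suppose that $\A x^m=g(Lx)-c(x)$, where $L$ is a matrix of rank $k$, $g$ is any form of degree $m$, and the form $c$ is convex on the non-negative orthant. Then $\A x^{m-2}$ is negative semidefinite on $\ker L$ for $x\geq0$, so $p(\A)\leq k$. For fixed $k$, only $O(n^{k+1})$ sub-tensors of bounded dimension remain out of $2^n-1$.

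The next theorem is our main result.

\begin{thm}\label{th:main}
Let $\A$ be a symmetric tensor of order $3$ and dimension $n$. The following are equivalent:
\begin{itemize}
\item[(a)] $\A$ is (strictly) copositive;
\item[(b)] there is no principal sub-tensor whose smallest $H$-eigenvalue is negative (non-positive) and has a positive eigenvector;
\item[(c)] there is no principal sub-tensor of dimension at most $p(\A)+1$ that has exactly one negative (non-positive) $H$-eigenpair, this pair having a positive eigenvector.
\end{itemize}
Moreover, choose arbitrarily one negative (non-positive) $H$-eigenpair from each principal sub-tensor that has one. Then $\A$ is (strictly) copositive if and only if none of the chosen eigenvectors is a multiple of a positive vector.
\end{thm}

\begin{proof}
Theorem \ref{th:SQ} shows that (a) implies (b), and that under (a) no chosen eigenvector is a multiple of a positive vector. Clearly (b) implies (c).

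Suppose that (a) fails, and let $\B$ be an almost (strictly) copositive principal sub-tensor. By Theorem \ref{th:cubic}(ii) and \eqref{eq:dim}, $\B$ violates (c). Also, only one eigenpair can be chosen from $\B$, and its eigenvector is a multiple of a positive vector.
\end{proof}

The relevant eigenvalue is given by a formula of Collatz--Wielandt type, although the entries may have any signs. For a tensor $\B$ of order three, put
$$\rho(\B)=\sup\{\lambda\in\R:\ \B u-\lambda\diag(u)\succeq0\ \text{for some } u>0\}.$$

\begin{thm}\label{th:CW}
Let $\B$ be a symmetric tensor of order $3$. Every $H$-eigenvalue of $\B$ is at least $\rho(\B)$, and every stable $H^{++}$-eigenvalue equals $\rho(\B)$. Consequently, a symmetric tensor $\A$ of order $3$ is (strictly) copositive if and only if it has no principal sub-tensor $\B$ for which $\rho(\B)$ is a negative (non-positive) $H^{++}$-eigenvalue of $\B$.
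\end{thm}

\begin{proof}
Let $(\mu,x)$ be an $H$-eigenpair, and let $\B u-\lambda\diag(u)\succeq0$ with $u>0$. By the symmetry of $\B$,
$$0\leq x^T(\B u-\lambda\diag(u))x=u^T(\B x^2-\lambda x^{[2]})=(\mu-\lambda)\sum_iu_ix_i^2.$$
Hence $\mu\geq\rho(\B)$. If $\mu$ is stable, then \eqref{eq:stable} gives $\mu\leq\rho(\B)$. The last assertion follows from Theorems \ref{th:SQ} and \ref{th:all}.
\end{proof}

Uniqueness also forces the eigenvector to share the symmetries of the tensor.

\begin{cor}\label{co:sym}
Let $\A$ be a symmetric tensor of order $m$ and dimension $n\geq2$ with $\kappa(\A)=0$, for example any symmetric tensor of order $3$. Let $\Gamma$ be a group of permutations of the coordinates that leaves $\A x^m$ invariant.
\begin{itemize}
\item[(i)] $\A$ is (strictly) copositive if and only if $\A x^m\geq0$ $(>0)$ for each $x\in\Delta_n$ that is fixed by all elements of $\Gamma$ preserving its support.
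\item[(ii)] If $\Gamma$ is transitive, then $\A$ is (strictly) copositive if and only if $\A e^m\geq0$ $(>0)$ and the principal sub-tensor on $\{1,\ldots,n-1\}$ is (strictly) copositive.
\end{itemize}
\end{cor}

\begin{proof}
Necessity is clear in both parts. Suppose that $\A$ is not (strictly) copositive. Let $\B$ be an almost (strictly) copositive principal sub-tensor, on the index set $J$. Let $v$ be the $H^{++}$-eigenvector of $\B$ given by Theorem \ref{th:unique}(i), with $e^Tv=1$. An element of $\Gamma$ that preserves $J$ maps $v$ to a positive eigenvector of $\B$ with the same eigenvalue and the same sum. So it fixes $v$, which proves (i). If $\Gamma$ is transitive, then either $v=e/n$, or some element of $\Gamma$ maps $J$ into $\{1,\ldots,n-1\}$. This proves (ii).
\end{proof}

Two special cases are known. For $m=3$ and the full symmetric group, (i) is the test of Choi, Lam and Reznick \cite{CLR} on the vectors $(1,\ldots,1,0,\ldots,0)^T$. For $m=n=3$ and the cyclic group, (ii) is the ``CD3 theorem'' attributed to Pham, C\^irtoaje and Zhou; see \cite{Bog}.

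We turn to the cost of the test. In order three, the argument of Ahmadi and Zhang \cite{AZ} for local minima of cubics can be applied on each face of the simplex, and it replaces the eigenvalue problem by one convex problem. For $\B=(b_{ijk})$ of dimension $r$ and a symmetric $r\times r$ matrix $X$, let $\B[X]$ be the vector with entries $\sum_{j,k}b_{ijk}X_{jk}$. Put $P=I-ee^T/r$ and
\begin{align*}
D_r&=\{X:\ X\succeq0,\ X_{jk}\geq0\ \text{for all } j,k,\ e^TXe=1\},\\
\Phi_\B(X)&=\max_i\B[X]_i-\lambda_{\min}\big(P\,\B(Xe)\,P\big).
\end{align*}
The matrix $\B(Xe)$ depends linearly on $X$, so $\Phi_\B$ is convex.

\begin{prop}\label{pr:sdp}
Let $\A$ be a symmetric tensor of order $3$ and dimension $n$. Then
\begin{equation}\label{eq:sdp}
\min_{x\in\Delta_n}\A x^3=\min_\B\ \min_{X\in D_r}\Phi_\B(X),
\end{equation}
where $\B$ runs over the principal sub-tensors and $r$ is the dimension of $\B$. If all proper principal sub-tensors of $\A$ are (strictly) copositive, then $\A$ is (strictly) copositive if and only if $\min_{D_n}\Phi_\A\geq0$ $(>0)$.
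\end{prop}

\begin{proof}
Let $X\in D_r$, $u=Xe\in\Delta_r$ and $Y=X-uu^T$. The Cauchy--Schwarz inequality $(d^TXe)^2\leq(d^TXd)(e^TXe)$ shows that $Y\succeq0$. Also $Ye=0$, so $Y=PYP$, and $\operatorname{tr}Y\leq\operatorname{tr}X\leq1$. Since $Pe=0$, we have $\lambda_{\min}(P(\B u)P)\leq0$. Therefore
$$\B u^3=u^T\B[X]-\operatorname{tr}\big(P(\B u)P\,Y\big)\leq\Phi_\B(X).$$

Conversely, let $v$ minimize $\A x^3$ on $\Delta_n$, and let $\B$ be the principal sub-tensor on the support of $v$. The first and second order conditions give $\B v^2=(\B v^3)e$ and $P(\B v)P\succeq0$. Hence $\Phi_\B(vv^T)=\B v^3$, and \eqref{eq:sdp} follows. The last assertion follows from the same two steps, since $\B=\A$ in the second step when $\A$ is almost (strictly) copositive.
\end{proof}

Within the hyperplane $e^TXe=1$, the set $D_r$ has Frobenius diameter at most $2$ and contains the ball of radius $1/(r+r^2)$ about $(I+ee^T)/(r+r^2)$. For rational data, $\Phi_\B$ has a Lipschitz constant of polynomial bit length and can be evaluated to any precision in polynomial time. Under these conditions the ellipsoid method \cite[Section 4.3]{GLS} finds $\min_{D_r}\Phi_\B$ to within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. So \eqref{eq:sdp} is computed to within $\varepsilon$ in $2^n$ times polynomial time.

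By contrast, the condition of Theorem \ref{th:SQ} is hard to check even for a single tensor of order three. From order four on, knowing the proper sub-tensors does not remove this difficulty.

\begin{prop}\label{pr:hard}
For symmetric tensors $\A$ with rational entries, the following problems are NP-hard:
\begin{itemize}
\item[(i)] for $m=3$, to decide whether $\A$ has a negative $H^{++}$-eigenvalue;
\item[(ii)] for fixed $m\geq4$, given a rational $\varepsilon>0$ and given that all proper principal sub-tensors are strictly copositive, to distinguish $\min_{\Delta_n}\A x^m>0$ from $\min_{\Delta_n}\A x^m\leq-\varepsilon$.
\end{itemize}
\end{prop}

\begin{proof}
We reduce from the subset sum problem: given positive integers $c_1,\ldots,c_{n-1},T$, is $\sum_ic_i\sigma_i=T$ for some $\sigma\in\{0,1\}^{n-1}$? The instance is solvable exactly when the quadratic forms
$$q_i(x)=(x_i-x_n)(x_i-2x_n)\ \ (i<n),\qquad q_n(x)=x_n\Big(\sum_{i<n}c_i(x_i-x_n)-Tx_n\Big)$$
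have a common positive zero.

(i) Let $\mathcal G$ be the tensor of dimension $3n$ with cubic form $\sum_{j=1}^n(y_j-z_j)q_j(x)$. An $H^{++}$-eigenpair of $\mathcal G$ with eigenvalue $\mu$ satisfies $q_j(x)=3\mu y_j^2$ and $-q_j(x)=3\mu z_j^2$. So $\mu=0$ and all $q_j(x)$ vanish. Conversely, a common positive zero $x$ gives the eigenvector $(x,e,e)$ with eigenvalue $0$. Subtracting $1$ from each diagonal entry of $\mathcal G$ lowers all $H$-eigenvalues by $1$. The resulting tensor has a negative $H^{++}$-eigenvalue exactly when the instance is solvable.

(ii) Put $C=\sum_ic_i$, $\delta=1/(2+2C)\leq\frac14$, $\varepsilon=\delta^2(2n)^{-4}$ and
$$\A x^m=(e^Tx)^{m-4}\Big(\sum_{j=1}^nq_j(x)^2-\delta^2x_n^4\Big).$$
A solution $\sigma$ gives a point of $\Delta_n$, proportional to $(e+\sigma,1)$, at which $\A x^m\leq-\varepsilon$.

Conversely, let $x\geq0$, $x\neq0$ and $\A x^m\leq0$. Then $x_n\neq0$, since otherwise $x_i^2=q_i(x)=0$ for all $i<n$. Scale $x$ so that $x_n=1$. Then $|q_j(x)|\leq\delta$ for all $j$. For $i<n$, one of $|x_i-1|$ and $|x_i-2|$ is at least $\frac12$, so $|x_i-1-\sigma_i|\leq2\delta\leq\frac12$ for some $\sigma_i\in\{0,1\}$. In particular $x>0$, which shows that the proper principal sub-tensors are strictly copositive. Finally, $|\sum_ic_i\sigma_i-T|\leq\delta+2\delta C<1$, so $\sigma$ is a solution.
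\end{proof}

We close with three examples, which show the limits of the above results.

\begin{ex}\label{ex:four}
{\em Theorems \ref{th:cubic}(ii) and \ref{th:main} fail for every $m\geq4$ and $n\geq2$.} Let $a_1\in\{2,-\frac12\}$ and $a_i=2$ for $1<i<n$. Put
$$f(x)=(e^Tx)^{m-4}\sum_{i<n}(x_i-x_n)^2(x_i-a_ix_n)^2,$$
and let $W$ be the set of the $2^{n-1}$ vectors $w$ with $w_n=1$ and $w_i\in\{1,a_i\}$ for $i<n$. On $W$ we have $e^Tw>0$ and $N(w)>0$. Let $g$ be a form of degree $m$ that is positive on $W$. Put $\theta=g/N$, and define $\A_\varepsilon x^m=f(x)-\varepsilon g(x)$.

The zeros of $f$ in $\Delta_n$ are multiples of the positive members of $W$. So for small $\varepsilon>0$, all proper principal sub-tensors of $\A_\varepsilon$ are strictly copositive. Since $e\in W$, we have $\A_\varepsilon e^m<0$. Thus $\A_\varepsilon$ is almost copositive and almost strictly copositive.

In the hyperplane $x_n=1$, choose disjoint closed balls $U_w$ centred at the points $w\in W$, on which $e^Tx>0$ and $N(x)>0$. Let $w_\varepsilon$ minimize $R_{\A_\varepsilon}$ on $U_w$. Since $f>0$ on $U_w\setminus\{w\}$, we have $w_\varepsilon\to w$ as $\varepsilon\to0$, and
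$$-\varepsilon\theta(w_\varepsilon)\leq R_{\A_\varepsilon}(w_\varepsilon)\leq-\varepsilon\theta(w).$$
By Lemma \ref{le:basic}(i), $\A_\varepsilon$ has an $H$-eigenvalue $-\varepsilon\theta(w)+o(\varepsilon)$, which is a stable $H^{++}$-eigenvalue if $w>0$. The same argument on $\Delta_n$ gives
\begin{equation}\label{eq:min}
\min_{\Delta_n}R_{\A_\varepsilon}=-\varepsilon\max\{\theta(w):w\in W,\ w>0\}+o(\varepsilon).
\end{equation}

First take $a_1=2$. No two members of $W$ are proportional, so a generic $g$ near $x_n^m$ makes the numbers $\theta(w)$ distinct. For small $\varepsilon$, the tensor $\A_\varepsilon$ then has at least $2^{n-1}$ distinct negative stable $H^{++}$-eigenvalues. In particular, the conditions involving $\kappa$ cannot be omitted from Theorems \ref{th:deep} and \ref{th:unique}.

Next take $a_1=-\frac12$ and $g(x)=x_n^{m-2}\big(x_n^2+K(x_1-x_n)^2\big)$. On the positive members of $W$, $\theta$ does not depend on $K$. On the others it tends to infinity with $K$. Fix a large $K$ and then a small $\varepsilon$. By \eqref{eq:min}, $\A_\varepsilon$ has an $H$-eigenvalue that is less than $\min_{\Delta_n}R_{\A_\varepsilon}$, and hence less than all its $H^{++}$-eigenvalues. So $\A_\varepsilon$ satisfies condition (b) of Theorem \ref{th:main}, although it is not copositive.
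\end{ex}

\begin{ex}
{\em The bound $p(\A)+1$ in Theorem \ref{th:all} is sharp in every order.} Let $1\leq k<n$, $s=x_1+\cdots+x_{k+1}$ and
$$\A x^m=x_1^m+\cdots+x_{k+1}^m-k^{1-m}s^m.$$
By the power mean inequality, all principal sub-tensors of dimension at most $k$ are copositive, whereas $\A e^m<0$.

For $x\in\Delta_n$, the matrix $\A x^{m-2}$ vanishes outside its leading block $M=\diag(x_i^{m-2})-k^{1-m}s^{m-2}ee^T$ of size $k+1$. If $m>2$ and $x_i=0$ for some $i\leq k+1$, then $M_{ii}\leq0$. Otherwise put $d_i=x_i^{2-m}$ for $i\leq k+1$ and $\sigma=e^Td$. Jensen's inequality gives $s^{m-2}\sigma\geq(k+1)^{m-1}$, so
$$d^TMd=\sigma\big(1-k^{1-m}s^{m-2}\sigma\big)<0.$$
Thus $M$ is never positive definite, and $p(\A)\leq k$. The sub-tensors of dimension at most $p(\A)$ therefore do not detect that $\A$ is not copositive.
\end{ex}

\begin{ex}
{\em Uniqueness in Theorem \ref{th:cubic} concerns real eigenvectors.} Let $\B x^3=x_1^3+x_2^3+x_3^3-3cx_1x_2x_3$ with $c>1$. This tensor is almost copositive, so $(1-c,e)$ is its only negative $H$-eigenpair. However, if $\omega$ is a primitive cube root of unity, then $x=(1,\omega,\omega^2)^T$ also satisfies $\B x^2=(1-c)x^{[2]}$.
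\end{ex}

\begin{thebibliography}{99}

\bibitem{AZ} A.A. Ahmadi and J. Zhang, {\em Complexity aspects of local minima and related notions}, Adv. Math. 397 (2022) 108119.

\bibitem{Bog} A. Bogomolny, {\em Cyclic inequality in three variables from the 2018 Romanian Olympiad, Grade 9}, \url{https://www.cut-the-knot.org/m/Algebra/CyclicInequalityFrom9GradeRomanianOlympiad.shtml}.

\bibitem{CPZ} K.C. Chang, K. Pearson and T. Zhang, {\em Perron--Frobenius theorem for nonnegative tensors}, Commun. Math. Sci. 6 (2008) 507--520.

\bibitem{CD} B.P. Chauhan and D. Dubey, {\em On almost-type special structured tensor classes associated with semi-positive tensors}, arXiv:2405.06785.

\bibitem{CHQ} H. Chen, Z. Huang and L. Qi, {\em Copositivity detection of tensors: theory and algorithm}, J. Optim. Theory Appl. 174 (2017) 746--761.

\bibitem{CLR} M.D. Choi, T.Y. Lam and B. Reznick, {\em Even symmetric sextics}, Math. Z. 195 (1987) 559--580.

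\bibitem{CHL} R.W. Cottle, G.J. Habetler and C.E. Lemke, {\em On classes of copositive matrices}, Linear Algebra Appl. 3 (1970) 295--310.

\bibitem{FFT} E. Feliu, J. Ferrer and M.L. Telek, {\em Copositivity, discriminants and nonseparable signed supports}, arXiv:2512.07373.

\bibitem{Gar} L. G\aa rding, {\em An inequality for hyperbolic polynomials}, J. Math. Mech. 8 (1959) 957--965.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, {\em Geometric Algorithms and Combinatorial Optimization}, Springer, Berlin, 1988.

\bibitem{Had} K.P. Hadeler, {\em On copositive matrices}, Linear Algebra Appl. 49 (1983) 79--89.

\bibitem{HS} J.-B. Hiriart-Urruty and A. Seeger, {\em A variational approach to copositive matrices}, SIAM Rev. 52 (2010) 593--629.

\bibitem{Kap} W. Kaplan, {\em A test for copositive matrices}, Linear Algebra Appl. 313 (2000) 203--206.

\bibitem{KM} T.G. Kolda and J.R. Mayo, {\em Shifted power method for computing tensor eigenpairs}, SIAM J. Matrix Anal. Appl. 32 (2011) 1095--1124.

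\bibitem{Lim} L.-H. Lim, {\em Singular values and eigenvalues of tensors: a variational approach}, Proc. 1st IEEE International Workshop on Computational Advances in Multi-Sensor Adaptive Processing, 2005, 129--132.

\bibitem{Mot} T.S. Motzkin, {\em Copositive quadratic forms}, National Bureau of Standards Report 1818 (1952) 11--12.

\bibitem{NYZ} J. Nie, Z. Yang and X. Zhang, {\em A complete semidefinite algorithm for detecting copositive matrices and tensors}, SIAM J. Optim. 28 (2018) 2902--2921.

\bibitem{Q05} L. Qi, {\em Eigenvalues of a real supersymmetric tensor}, J. Symbolic Comput. 40 (2005) 1302--1324.

\bibitem{Q13} L. Qi, {\em Symmetric nonnegative tensors and copositive tensors}, Linear Algebra Appl. 439 (2013) 228--238.

\bibitem{QSZ} L. Qi, Y. Song and X. Zhang, {\em Copositivity of three-dimensional symmetric tensors}, arXiv:2008.03998.

\bibitem{SQ15} Y. Song and L. Qi, {\em Necessary and sufficient conditions for copositive tensors}, Linear Multilinear Algebra 63 (2015) 120--131.

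\bibitem{SQ16} Y. Song and L. Qi, {\em Eigenvalue analysis of constrained minimization problem for homogeneous polynomial}, J. Global Optim. 64 (2016) 563--575.

\bibitem{Val} H. V\"aliaho, {\em Almost copositive matrices}, Linear Algebra Appl. 116 (1989) 121--134.

\end{thebibliography}

\end{document}
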